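\documentclass[aps,prl,onecolumn,showpacs]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Almost-Hermitian Random Matrices:
The Crossover Kernel from Mehler's Formula and Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Fyodorov--Khoruzhenko--Sommers formula for the
eigenvalue correlations of Gaussian almost-Hermitian $N\times N$ matrices,
that is, of the complex elliptic ensemble with $N(1-\tau)$ tending to a
finite positive limit. Mehler's formula sums the correlation kernel exactly
once its sharp cutoff is replaced by an exponential one. Positivity and the
Weierstrass approximation theorem then restore the sharp cutoff. No saddle
point analysis and no asymptotics of special functions are needed. The
convergence is locally uniform in the rescaled variables and in the point of
the real axis about which one rescales. The argument does not give a rate.
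\end{abstract}
\pacs{05.45.-a, 02.10.Yn}
\maketitle

Random matrices with a small anti-Hermitian part serve as models for
resonances in chaotic scattering \cite{FS} and for directed motion in
disordered media \cite{Efet}. Their spectra are neither one- nor
two-dimensional when the distance of the eigenvalues from the real axis is
of the order of their spacing along it \cite{FKS0}. For Gaussian matrices in
this regime of {\it weak non-Hermiticity}, Fyodorov, Khoruzhenko and Sommers
\cite{FKS,FKS2} found a limiting kernel which generates all the local
correlation functions and interpolates between the sine kernel and the kernel
of Ginibre \cite{Gin}. The same correlations have since been established for
several non-Gaussian ensembles \cite{ACV,Osman}; see \cite{BF} for a review
of the field.

At finite $N$ the kernel is a sum of $N$ products of Hermite polynomials, and
the difficulty lies in passing to the limit in this sum. The Letter
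\cite{FKS} indicates the method and defers the calculation to \cite{FKS2}.
A rigorous treatment is due to Akemann, Cikovic and Venker \cite{ACV}, see
also Bothner and Little \cite{BL}. There the sum is turned into a double
integral containing an incomplete gamma function, whose behavior has to be
controlled over the whole domain of integration. Ameur and Byun \cite{AB}
combine the theory of Ward's equation with asymptotic estimates for Hermite
polynomials. The work closest to ours is that of Akemann, Duits and Molag
\cite{ADM}, who extract the finite sum from Mehler's formula by a contour
integral and evaluate the integral by steepest descent. The proofs in
\cite{ACV,ADM} also yield error bounds, which are not part of the original
statement.

Here we show that for Gaussian matrices the limit can be found without
extracting the finite sum at all. It is enough to evaluate Mehler's formula
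at a sequence of real values of its parameter and to use the fact that the
diagonal terms of the series are nonnegative. The outcome is
Eq.~(\ref{kern}) below, for every fixed positive value of the crossover
parameter $\alpha$.

The ingredients are classical. The polynomial approximation is Karamata's
\cite{Kar}, and recovering a spectral projection from a heat kernel by a
Tauberian argument is a standard device of spectral theory. For trapped
fermions, Dean, Le Doussal, Majumdar and Schehr \cite{DLMS} derived the sine
kernel by Laplace inversion of the short-time propagator. Convergence of
spectral measures or projections also underlies the work of Bornemann
\cite{Born} on Hermitian ensembles and of Zelditch and Zhou \cite{ZZ} on
partial Bergman kernels. Our contribution is to observe that an elementary
argument of this kind gives the full crossover kernel, on and off the
diagonal. From random matrix theory we quote only two textbook facts, both
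stated below: Ginibre's joint density and the Gaudin--Mehta integration
formula. The remaining finite-$N$ formulas are also well known, but we include
their proofs so that nothing has to be taken from \cite{FKS}.

We keep the notation of \cite{FKS}. Let $0<v<1$ and $\tau=(1-v^2)/(1+v^2)$.
Let $\hat J=\hat H+iv\hat A$, where $\hat H$ and $\hat A$ are independent
Hermitian $N\times N$ matrices, each with density proportional to
$\exp[-N\,\mathrm{Tr}\,\hat X^2/(1+\tau)]$. Weak non-Hermiticity means that
$\tau$ depends on $N$ in such a way that
\begin{equation}\label{weak}
N(1-\tau)\to\alpha^2/2\quad\text{as }N\to\infty,\qquad 0<\alpha<\infty .
\end{equation}
This includes the choice $2v=\alpha/\sqrt N$ made in \cite{FKS}.

We begin with the joint density of the eigenvalues. Since
$v^2(1+\tau)=1-\tau$, the density of $\hat J$ is proportional to
\[
\exp\big[-\lambda\,\mathrm{Tr}\,\hat J\hat J^\dagger\big]\,
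\exp\big[\lambda\tau\,\mathrm{Re}\,\mathrm{Tr}\,\hat J^2\big],
\qquad \lambda=N/(1-\tau^2).
\]
Ginibre's theorem \cite{Gin,Mehta} states that for the first factor alone the
eigenvalues have density proportional to
$\prod_je^{-\lambda|Z_j|^2}\prod_{j<l}|Z_j-Z_l|^2$. The second factor depends
on the eigenvalues only, so it simply multiplies this density. Writing
$Z=X+iY$, we obtain
\begin{equation}\label{jpd}
{\cal P}_N(Z_1,\ldots,Z_N)\propto\prod_{j}w^2(Z_j)\prod_{j<l}|Z_j-Z_l|^2,
\qquad
w(Z)=\exp\Big[-\frac{NX^2}{2(1+\tau)}-\frac{NY^2}{2(1-\tau)}\Big].
\end{equation}

The Hermite polynomials are $H_n(a)=\langle(a+i\xi)^n\rangle$, where the
average is over a standard real Gaussian variable $\xi$. They are monic, have
real coefficients, and satisfy $\sum_ns^nH_n(a)/n!=e^{sa-s^2/2}$. The functions
\begin{equation}\label{psi}
\psi_n(Z)=\frac{\tau^{n/2}\sqrt N}{\sqrt{\pi\, n!}\,(1-\tau^2)^{1/4}}\,
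H_n\Big(\sqrt{N/\tau}\,Z\Big)\,w(Z),\qquad n=0,1,2,\ldots,
\end{equation}
are orthonormal with respect to $d^2Z=dX\,dY$ \cite{vEM,orth}. To see this,
apply $\partial_s^n\partial_t^m$ at $s=t=0$ to the Gaussian integral
\[
\int d^2Z\,w^2(Z)\,e^{\sqrt NsZ-\tau s^2/2}\,e^{\sqrt NtZ^*-\tau t^2/2}
=\frac{\pi\sqrt{1-\tau^2}}{N}\,e^{st}.
\]
Row operations in the Vandermonde determinant turn Eq.~(\ref{jpd}) into
${\cal P}_N\propto|\det[\psi_{j-1}(Z_l)]_{j,l=1}^N|^2$. For any probability
density of this form built from orthonormal functions, the Gaudin--Mehta
formula \cite{Mehta} gives the correlation functions as
\begin{equation}\label{Rn}
R_n(Z_1,\ldots,Z_n)\equiv\frac{N!}{(N-n)!}\int d^2Z_{n+1}\cdots d^2Z_N\,{\cal P}_N
=\det\big[K_N(Z_j,Z_l^*)\big]_{j,l=1}^n,
\end{equation}
with the kernel
\begin{equation}\label{K}
K_N(Z_1,Z_2^*)=\sum_{n=0}^{N-1}\psi_n(Z_1)\psi_n(Z_2)^*.
\end{equation}

The only further property of the $H_n$ that we need is Mehler's formula
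\cite{Mehler}. For $0<r<1$ and complex $a,b$,
\begin{equation}\label{mehler}
\sum_{n=0}^\infty\frac{r^n}{n!}H_n(a)H_n(b)
=\frac1{\sqrt{1-r^2}}
\exp\Big[\frac{r(a+b)^2}{4(1+r)}-\frac{r(a-b)^2}{4(1-r)}\Big].
\end{equation}
Indeed, let $\xi,\eta$ be independent standard Gaussians. As $r<1$, the
variable $e^{r(|a|+|\xi|)(|b|+|\eta|)}$ has finite mean, so the series
converges absolutely to $\langle e^{r(a+i\xi)(b+i\eta)}\rangle$. We have
$4(a+i\xi)(b+i\eta)=(a+b+i\xi_+)^2-(a-b+i\xi_-)^2$, where $\xi_\pm=\xi\pm\eta$
are independent Gaussians of variance $2$. The mean is therefore the product
of the two factors
$\langle e^{\pm r(a\pm b+i\xi_\pm)^2/4}\rangle
=(1\pm r)^{-1/2}e^{\pm r(a\pm b)^2/[4(1\pm r)]}$, which is
Eq.~(\ref{mehler}).

Let us replace the cutoff $n<N$ in Eq.~(\ref{K}) by the weight $q^n$, where
$0<q\le1$. Equation (\ref{mehler}) with $r=\tau q$ gives
\begin{equation}\label{G}
G_q(Z_1,Z_2^*)\equiv\sum_{n=0}^\infty q^n\psi_n(Z_1)\psi_n(Z_2)^*
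=\frac{N\,e^{\Phi}}{\pi\sqrt{(1-\tau^2)(1-\tau^2q^2)}},
\end{equation}
where
\begin{equation}\label{Phi}
\Phi=\frac{Nq(Z_1+Z_2^*)^2}{4(1+\tau q)}-\frac{N(X_1^2+X_2^2)}{2(1+\tau)}
-\frac{Nq(Z_1-Z_2^*)^2}{4(1-\tau q)}-\frac{N(Y_1^2+Y_2^2)}{2(1-\tau)}.
\end{equation}
At $q=1$ this is Ginibre's kernel, up to a rescaling and phase factors, and it
is used in \cite{FKS} to treat strong non-Hermiticity. Under
Eq.~(\ref{weak}) the terms with $n\ge N$ are no longer negligible, and $G_1$
does not approximate $K_N$. The missing information is contained in the values
of $q$ with $1-q$ of order $1/N$.

We now assume Eq.~(\ref{weak}) and pass to the limit. Put
\begin{equation}\label{scale}
Z_j=x+z_j/N,\qquad z_j=x_j+iy_j,\qquad j=1,2,
\end{equation}
with $x$ real. In what follows, ``uniformly'' means uniformly for
$(x,z_1,z_2)$ in any fixed compact subset of $\mathbb R\times\mathbb C^2$.
Substituting Eq.~(\ref{scale}) into Eq.~(\ref{Phi}) and expanding the first
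two terms, we find
\[
\Phi=-\frac{N(1-q)\,x^2}{(1+\tau)(1+\tau q)}
+x\Big[\frac{q(z_1+z_2^*)}{1+\tau q}-\frac{x_1+x_2}{1+\tau}\Big]
-\frac{q(z_1-z_2^*)^2}{4N(1-\tau q)}-\frac{y_1^2+y_2^2}{2N(1-\tau)}
+O\Big(\frac{|z_1|^2+|z_2|^2}{N}\Big).
\]
Take $q=e^{-k/N}$ with a fixed integer $k\ge0$. Then $N(1-q)\to k$ and
$2N(1-\tau q)\to\alpha^2+2k$. Hence, uniformly,
\begin{align}
\frac{G_q(Z_1,Z_2^*)}{N^2}&\to\frac1{\pi\alpha\sqrt{\alpha^2+2k}}
\exp\Big[-\frac{kx^2}4+\frac{ix(y_1-y_2)}2
-\frac{(z_1-z_2^*)^2}{2(\alpha^2+2k)}-\frac{y_1^2+y_2^2}{\alpha^2}\Big]
\nonumber\\
&=\int_{-\infty}^\infty du\;e^{-k(u^2+x^2/4)}f_1(u)f_2(u)^*.\label{lim}
\end{align}
The last equality is the Fourier transform of a Gaussian, and
\begin{equation}\label{f}
f_j(u)=c\,\exp\Big[-\frac{y_j^2}{\alpha^2}+\frac{ixy_j}2
-\frac{\alpha^2u^2}4+iuz_j\Big],\qquad c^2=\frac1{\pi\alpha\sqrt{2\pi}}.
\end{equation}
For all $x$ and $z_j$ these functions satisfy
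\begin{equation}\label{fb}
|f_j(u)|^2=c^2e^{-(\alpha u+2y_j/\alpha)^2/2}\le c^2,\qquad
\int_{-\infty}^\infty du\,|f_j(u)|^2=\frac1{\pi\alpha^2}.
\end{equation}

In Eq.~(\ref{lim}) the weight $e^{-kn/N}$ has become $e^{-k(u^2+x^2/4)}$. It
remains to prove that the cutoff $n/N<1$ likewise becomes $u^2+x^2/4<1$. For
a bounded Borel function $\phi$ on $[0,1]$ and $j,l\in\{1,2\}$ define
\[
S_N^{jl}[\phi]=\frac1{N^2}\sum_{n=0}^\infty\phi(e^{-n/N})\,\psi_n(Z_j)\psi_n(Z_l)^*,
\qquad
S^{jl}[\phi]=\int_{-\infty}^\infty du\;\phi(e^{-u^2-x^2/4})\,f_j(u)f_l(u)^*.
\]
Both converge absolutely, by Eq.~(\ref{G}) with $q=1$ and by Eq.~(\ref{fb}).
Equation (\ref{lim}), in which the two points are allowed to coincide, says
that $S_N^{jl}[t^k]\to S^{jl}[t^k]$. By linearity,
\begin{equation}\label{poly}
S_N^{jl}[P]\to S^{jl}[P]\quad\text{uniformly, for every polynomial }P.
\end{equation}
On the other hand $N^{-2}K_N(Z_1,Z_2^*)=S_N^{12}[\chi]$, where $\chi$ is the
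indicator function of $(e^{-1},1]$.

Fix $0<\epsilon<1$ and let $I=[e^{-1-\epsilon},e^{-1+\epsilon}]$. Choose
continuous functions $0\le\chi_-\le\chi\le\chi_+\le1$ that coincide outside
$I$. By the Weierstrass theorem there are real polynomials $P_\pm$ within
$\epsilon$ of $\chi_\pm\pm\epsilon$ on $[0,1]$. Then $P=P_-$ and $Q=P_+-P_-$
satisfy
\[
0\le\chi-P\le Q\le4\epsilon+\mathbf 1_I\qquad\text{on }[0,1].
\]
Write $\chi=P+(\chi-P)$, and apply $|ab^*|\le(|a|^2+|b|^2)/2$ to each term of
$S_N^{12}[\chi-P]$ and to the integrand of $S^{12}[\chi-P]$. This gives
\begin{equation}\label{sand}
\big|S_N^{12}[\chi]-S^{12}[\chi]\big|\le\big|S_N^{12}[P]-S^{12}[P]\big|
+\frac12\sum_{j=1}^2\big(S_N^{jj}[Q]+S^{jj}[Q]\big).
\end{equation}
By Eq.~(\ref{poly}) the right-hand side tends uniformly to
$S^{11}[Q]+S^{22}[Q]$. The condition $e^{-u^2-x^2/4}\in I$ confines $u^2$ to
an interval of length $2\epsilon$, and hence $u$ to a set of measure at most
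$2\sqrt{2\epsilon}$. So Eq.~(\ref{fb}) implies
\[
S^{jj}[Q]\le\frac{4\epsilon}{\pi\alpha^2}+2c^2\sqrt{2\epsilon}
\]
for all $x$ and $z_j$. Letting first $N\to\infty$ and then $\epsilon\to0$ in
Eq.~(\ref{sand}), we conclude that $S_N^{12}[\chi]\to S^{12}[\chi]$ uniformly.

The integral $S^{12}[\chi]$ runs over $|u|<\pi\nu_{sc}(x)$, where
$\nu_{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}$ for $|x|\le2$ and $\nu_{sc}(x)=0$
otherwise. We have thus proved the following theorem.
{\it For the Gaussian ensemble (\ref{jpd}), under the condition (\ref{weak})
and with the scaling (\ref{scale}),}
\begin{equation}\label{kern}
\lim_{N\to\infty}\frac{K_N(Z_1,Z_2^*)}{N^2}
=\frac1{\pi\alpha}
\exp\Big[-\frac{y_1^2+y_2^2}{\alpha^2}+\frac{ix(y_1-y_2)}2\Big]
\int_{-\pi\nu_{sc}(x)}^{\pi\nu_{sc}(x)}\frac{du}{\sqrt{2\pi}}\,
e^{-\alpha^2u^2/2+iu(z_1-z_2^*)},
\end{equation}
{\it uniformly for $(x,z_1,z_2)$ in compact subsets of
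$\mathbb R\times\mathbb C^2$.}

This is the main formula of \cite{FKS}. There one takes $x_1=-x_2=\omega/2$
and $y=(y_1+y_2)/2$, so that $iu(z_1-z_2^*)=-2u(y-i\omega/2)$ and the integral
is the function $g_\alpha(y-i\omega/2)$ of that paper. (The preprint prints
the prefactor as $N/\pi\alpha$. With the normalization of Eq.~(\ref{Rn}) it
should read $N^2/\pi\alpha$.) The points $x=\pm2$ and the region $|x|>2$, where
the limit on this scale is zero, needed no separate treatment.

The statistics of the eigenvalues follow at once. Denote the right-hand side
of Eq.~(\ref{kern}) by ${\cal K}(z_1,z_2^*)$. By Eq.~(\ref{Rn}), for every
fixed $n$,
\begin{equation}\label{Rlim}
N^{-2n}R_n\Big(x+\frac{z_1}N,\ldots,x+\frac{z_n}N\Big)
\to\det\big[{\cal K}(z_j,z_l^*)\big]_{j,l=1}^n
\end{equation}
uniformly on compact sets. The phases $e^{ixy_j/2}$ cancel in the
determinant, so the limit depends on $x$ only through $\nu_{sc}(x)$. In
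particular the rescaled mean density tends to ${\cal K}(z,z^*)$ and the
rescaled cluster function tends to $|{\cal K}(z_1,z_2^*)|^2$. The two-point
statistical measures discussed in \cite{FKS} are computed from these two
functions, and we do not repeat those computations.

One more remark is useful for quantities such as the number variance in an
infinite vertical strip, for which the limit must be integrated over all
$y_j$. Since $\chi(t)\le et$, we have $K_N(Z,Z^*)\le e\,G_q(Z,Z^*)$ with
$q=e^{-1/N}$. On the diagonal Eq.~(\ref{Phi}) becomes
\[
\Phi=-N(1-q)\Big[\frac{X^2}{(1+\tau)(1+\tau q)}+\frac{Y^2}{(1-\tau)(1-\tau q)}\Big].
\]
Thus, under Eq.~(\ref{weak}), there are constants $C,\gamma>0$ depending only
on $\alpha$ such that
\[
N^{-2}K_N(Z,Z^*)\le Ce^{-\gamma(X^2+N^2Y^2)}
\]
for all $Z\in\mathbb C$ and all large $N$. The matrix in Eq.~(\ref{Rn}) is
positive semidefinite, so $R_n\le\prod_jK_N(Z_j,Z_j^*)$ by Hadamard's
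inequality. By dominated convergence, Eq.~(\ref{Rlim}) may therefore be
integrated over bounded ranges of the $x_j$ and over all real $y_j$.

To summarize, the crossover kernel of Gaussian almost-Hermitian matrices
follows from the limit (\ref{lim}) of an explicit exponential and from the
single inequality (\ref{sand}). The semicircle law is not an input. It
appears because the cutoff $n<N$ turns into $u^2+x^2/4<1$.

\end{document}
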